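# Dimension-free recovery of the exponent measure of a min-id process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum-infinitely divisible (min-id) vector or process is the pointwise minimum of the atoms of a hidden Poisson random measure. This article shows that the price of hiding the atoms is bounded independently of the dimension. Every testing problem, and every estimation problem with Hilbertian loss, that can be solved from $m$ fully observed Poisson random measures can be solved from $O(m^2)$ minima, and the square is necessary. No smoothness is assumed, the index set may be infinite, and the constant is polynomial in $1/S$, where $S$ is the probability of surviving the observation horizon. Every bounded linear functional of the exponent measure can be estimated at the rate $n^{-1/2}$, in polynomial time for fixed $S$. Over all dimensions, the exact asymptotic minimax constant is $S^{-4}-2S^{-2}+S^{-1}$. As a byproduct, we obtain posterior contraction rates for infinitely divisible priors when whole paths are observed.

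*MSC:* Primary 62G05; secondary 62G20, 60G70.
*Keywords:* Min-id distribution, exponent measure, hitting scenario, decompounding, minimax risk.

## 1. Introduction

The cumulative hazard is the natural parameter of univariate survival analysis. The Nelson–Aalen estimator recovers it at the rate $n^{-1/2}$ without smoothness assumptions [1], and neutral-to-the-right priors arise by randomizing it [6]. For a min-id vector or process, this role is taken by the exponent measure, the intensity of the Poisson random measure (PRM) whose minimum is observed. Brück [2] builds a Bayesian framework on infinitely divisible random exponent measures (IDEMs). He proposes nonparametric inference on the exponent measure, and the passage to process-valued data, as the next steps. The obstacle is that the data neither show the atoms nor the *hitting scenario*, which records the coordinates that stem from a common atom.

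Earlier work deals with hidden atoms in three ways. The first is to sum or sample over hitting scenarios [2, 7]. Their number in dimension $d$ is the $d$-th Bell number. Matters simplify when the scenario or the contributing atoms are observed [12, 17], and the probability of a single-block scenario can be estimated under max-stability [8].

The second is to invert the logarithm of the survival function, which underlies Dabrowska's estimator [5]. Already the mass of a rectangle requires $2^d$ alternating terms, and the theory concerns fixed dimension.

The third is decompounding, where the atoms are added. Buchmann and Grübel [3] invert the convolution exponential on the half-line by a logarithmic series and, on the integers, by recursion. Information bounds and efficient estimators on the line are given in [18, 4]. Nickl and Söhl [16] prove a Bernstein–von Mises theorem on the circle for smooth Lévy densities of mass below $\pi$. These results use the Fourier or Laplace analysis of a fixed low-dimensional space.

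Here we ask how much information the minimum destroys when nothing is assumed about the dimension or the shape of the atoms. The answer is that the required sample size is at most squared (Theorem 3.3). This rests on an estimator of the expectation of *any* bounded statistic of the hidden PRM (Theorem 3.2), which never reconstructs a hitting scenario. For linear functionals it attains the exact minimax constant (Theorem 3.4). To the author's knowledge, no dimension-free result of this kind was available.

The method is to approximate the exponent measure by a polynomial in the law of the data. Polynomial approximation is a classical tool of functional estimation [13], and our influence function is the analogue for minima of the one in [18, 16]. The new ingredient is a polynomial inverse of the exponential whose degree does not depend on the dimension, for arbitrary total mass.

Section 2 introduces the setting and Section 3 contains the main results. Section 4 constructs the estimator and Section 5 treats posterior distributions. The proofs are collected in Section 6, and Section 7 discusses limitations.

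## 2. Min-id processes and their hidden Poisson random measure

### 2.1. Min-id processes up to a horizon

Let $T$ be a finite or countable set and let $X=(X_t)_{t\in T}$ be min-id, that is, the componentwise minimum of the atoms $f_k$ of a PRM. Continuous processes on a compact metric space are covered by taking $T$ dense [10].

As usual in survival analysis, we fix a horizon $u\in\mathbb R^T$ and work with $Y=X\wedge u$. Put
$$\mathbb S=\prod_{t\in T}(-\infty,u_t],\qquad \mathbb S'=\mathbb S\setminus\{u\}.$$
The truncated atoms $f_k\wedge u\neq u$ form a PRM $N$ on $\mathbb S'$, and $Y$ is their minimum, with $\min\emptyset=u$. We call the intensity $\mu$ of $N$ the exponent measure. Its total mass is
$$\lambda=\mu(\mathbb S')=-\log\Pr(X\ge u).$$
Let $M_\Lambda$ denote the set of *all* measures on $\mathbb S'$ with $\lambda\le\Lambda$. We observe i.i.d. copies $Y_1,\dots,Y_n$ of $Y$, with law $P=P_\mu$ and empirical measure $\mathbb P_n$.

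Throughout, $C$ denotes absolute constants that may change from line to line, and
$$B=e^{1+\Lambda},\qquad\kappa=e^{2\Lambda}.$$
Further, $\mathbb H$ is a real separable Hilbert space with norm $|\cdot|$, and $\|W\|_2=(\mathbb E|W|^2)^{1/2}$.

### 2.2. The exponent measure as a logarithm

Let $\mathcal M$ be the space of complex Borel measures on $\mathbb S$, with the total variation norm $\|\cdot\|$. Define $\sigma\tau$ as the image of $\sigma\otimes\tau$ under $(x,y)\mapsto x\wedge y$. Then $\mathcal M$ is a commutative Banach algebra with unit $1=\delta_u$. Conditioning on the number of atoms gives
$$P=\exp(\ell),\qquad \ell:=\mu-\lambda\delta_u.\tag{1}$$
In particular, $P\ge e^{-\lambda}\mu$, and $P^{-1}=\exp(-\ell)$ has norm at most $e^{2\lambda}$. If $H\in\mathcal M$ and $e^{2\lambda}\|H\|\le1/2$, the logarithmic series yields
$$P+H=\exp(\ell+h),\qquad h=h(H):=\log(1+P^{-1}H),\qquad\|h\|\le2e^{2\lambda}\|H\|.\tag{2}$$

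**Lemma 2.1.** *Let $\mu,\mu_0$ be finite measures on $\mathbb S'$, and let $\lambda_0$ be the mass of $\mu_0$. If $e^{2\lambda_0}\|P_\mu-P_{\mu_0}\|\le1/2$, then $\|\mu-\mu_0\|\le2e^{2\lambda_0}\|P_\mu-P_{\mu_0}\|$.*

The lemma does not give an estimator, since $P$ cannot be estimated in total variation without further assumptions. For $\lambda<\log2$ one can expand $\mu=\log(e^\lambda P)$ in powers of $P$. The next example shows that all such expansions eventually fail.

**Example 1 (The barrier at $\pi$).** Let $T=\mathbb N$, $u\equiv1$ and $\mu=\lambda\gamma$, where $\gamma$ is the law of fair coin tosses on $\{0,1\}^{\mathbb N}$. The powers of $\gamma$ are mutually singular. Hence, for every polynomial $q$ with scalar coefficients,
$$\|q(P)-\ell\|\ge\sup_{|z|\le1}\big|q(e^{\lambda(z-1)})-\lambda(z-1)\big|.$$
If $\lambda\ge\pi$, the points $z=\pm i\pi/\lambda$ show that the right side is at least $\pi$. Thus no linear combination of the laws of $Y_1\wedge\dots\wedge Y_k$, $k\ge0$, approximates $\ell$.

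## 3. Inference on the exponent measure in arbitrary dimension

### 3.1. Functionals of the hidden Poisson random measure

Let $N_m$ denote a PRM with intensity $m\mu$, the sum of $m$ independent copies of $N$. In the argument of a function of point configurations, $\delta_u$ is read as zero.

**Definition 3.1.** A *functional of order $m$* is a map $\theta:M_\Lambda\to\mathbb H$ of one of the following two types.

1. $\theta(\mu)=\int g\,d\mu$, where $g$ is measurable, $|g|\le1$ and $g(u)=0$. Here $m=1$.
2. $\theta(\mu)=\mathbb E\,G(N_m)$, where $G$ is measurable and $|G|\le1$. Here we put $g(x)=m\,\mathbb E\,G(N_m+\delta_x)$.

In both cases we define
$$\psi(x)=\int g(x\wedge y)\,P^{-1}(dy),\qquad\text{so that }|\psi|\le m\kappa.\tag{3}$$

**Theorem 3.2.** *There are absolute constants $C_0,C$ with the following property. For all $T,u,\Lambda$, every functional $\theta$ of order $m$ and every $n\ge B^{C_0}m^2$, the estimator $\hat\theta_n$ of Section 4 satisfies*
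$$\Big\|\hat\theta_n-\theta(\mu)-\int\psi\,d(\mathbb P_{n'}-P)\Big\|_2\le\frac{Ce^{4\Lambda}m^2}{n}\qquad\text{for all }\mu\in M_\Lambda,\tag{4}$$
*where $n'=n-\lfloor\sqrt n\rfloor$. In particular, $\mathbb E|\hat\theta_n-\theta(\mu)|^2\le2e^{4\Lambda}m^2/n$.*

**Example 2 (Hitting scenarios).** For continuous margins, the hitting scenario partitions $\{t:Y_t<u_t\}$ according to the atom that attains the minimum [7]. It is a function of $N$, also for infinite $T$. Hence the probability of any event concerning it can be estimated from observed paths at the rate $n^{-1/2}$. For finite $T$, the choice $\mathbb H=\ell^2$ gives the whole vector of scenario probabilities in Euclidean norm, with an error bound that does not involve the Bell number.

**Example 3 (Learning an IDEM prior).** Consider independent groups, each consisting of $k$ vectors drawn from its own realization of an IDEM prior. Each group is a min-id vector of dimension $dk$ [2]. If the prior is a gamma random measure, its mass below a common horizon is $\mathrm{Gamma}(c,1)$ distributed for some $c$, and $\lambda=c\log(1+k)$. Theorem 3.2 then requires a number of groups that is only polynomial in $k$.

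### 3.2. Minima versus atoms

The statistic $G$ may be the outcome of an arbitrary procedure applied to the atoms. This leads to a comparison of the two experiments.

**Theorem 3.3.** *Let $\mathcal F\subset M_\Lambda$, let $\vartheta:\mathcal F\to\mathbb H$ be any map and let $r>0$. Suppose that an estimator $t$ based on $m$ independent copies of $N$ satisfies*
$$\Pr\big(|t-\vartheta(\mu)|\le r\big)\ge3/4\qquad\text{for all }\mu\in\mathcal F.$$
*Then, for $n\ge B^Cm^2$, there is an estimator $\hat\vartheta_n$ based on $Y_1,\dots,Y_n$, with values in $\vartheta(\mathcal F)$, such that*
$$\Pr\big(|\hat\vartheta_n-\vartheta(\mu)|\le5r\big)\ge3/4\qquad\text{for all }\mu\in\mathcal F.$$

Tests between countably many composite hypotheses are covered by using orthonormal vectors as labels and a small $r$. Euclidean, $L^2$ and Hellinger losses are covered directly. So is the $L^1$ loss for densities, with $25$ in place of $5$, because it equals the squared $L^2$ distance between the indicators of the subgraphs.

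**Example 4 (The square is necessary).** Let $u=(1,1)$, and test for a common shock:
$$\mu_0=\delta_{(0,1)}+\delta_{(1,0)}\qquad\text{against}\qquad\mu_1=\mu_0+\tfrac2m\delta_{(0,0)}.$$
Rejecting when $N_m$ has an atom at $(0,0)$ gives error probabilities $0$ and $e^{-2}$. On the other hand,
$$P_{\mu_1}=e^{-2/m}P_{\mu_0}+(1-e^{-2/m})\delta_{(0,0)},\qquad P_{\mu_0}\{(0,0)\}=(1-e^{-1})^2.$$
The $\chi^2$-divergence is therefore at most $7/m^2$, and a number of minima of order $m^2$ is required.

The exponential dependence on $\Lambda$ is necessary as well. For large $\Lambda$, one copy of $N$ distinguishes $\Lambda\delta_x$ from $\frac\Lambda2\delta_x$, whereas the laws of $Y$ are at distance at most $2e^{-\Lambda/2}$.

### 3.3. The exact minimax constant

Define
$$R_n(\Lambda)=\sup_{T,u,g}\ \inf_{\hat\theta}\ \sup_{\mu\in M_\Lambda}\mathbb E\Big(\hat\theta-\int g\,d\mu\Big)^2,$$
where $g$ ranges over the measurable functions $\mathbb S'\to[-1,1]$. Note that the dimension and the function may depend on $n$.

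**Theorem 3.4.** *For every $\Lambda>0$,*
$$\lim_{n\to\infty}nR_n(\Lambda)=V(\Lambda):=e^{4\Lambda}-2e^{2\Lambda}+e^{\Lambda}.$$

For comparison, when the atoms are observed, the empirical estimator has worst-case risk $\Lambda/n$.

## 4. Construction of the estimator

### 4.1. A polynomial inverse of the exponential

We pass the barrier of Example 1 by using that taking minima moves in one direction only. Enumerate the pairs $(t_i,r_i)\in T\times\mathbb Q$ with $r_i<u_{t_i}$ and set
$$\phi(x)=\sum_{i\ge1}3^{-i}\mathbf 1\{x_{t_i}\le r_i\}.$$
The map $\phi:\mathbb S\to[0,1]$ is Borel and injective, and
$$\phi(u)=0,\qquad\phi(x\wedge y)\ge\phi(x).\tag{5}$$
An *initial segment* is a set $D=\phi^{-1}(I)$, where $I$ is an interval containing $0$. By (5), $x\notin D$ implies $x\wedge y\notin D$. Hence the measures on $D$ form a commutative unital Banach algebra $\mathcal M_D$ under the product $(\sigma\tau)|_D$, and restriction to $D$ is a contractive homomorphism. We write $\exp_D$ for the exponential of $\mathcal M_D$.

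A *chain* is a sequence $\emptyset=D_0\subset D_1\subset\dots\subset D_K=D$ in which $D_1,\dots,D_K$ are initial segments. Its *layers* are the sets $D_k\setminus D_{k-1}$.

A *polynomial* of degree at most $k$ is a map
$$Q\mapsto\sum_{j=0}^k\int f_j\,dQ^{\otimes j}.$$
Here the $f_j$ are either bounded measurable $\mathbb H$-valued functions or signed kernels of uniformly bounded total variation. Polynomials are closed under sums, products, restrictions and composition, with the usual rules for degrees.

**Lemma 4.1.** *For every chain with $K$ layers and every $0<\varepsilon\le1/8$, there is a polynomial $q:\mathcal M_D\to\mathcal M_D$ of degree at most $C^K\log^2(1/\varepsilon)$ such that*
$$\|q(\exp_D\sigma)-\sigma\|\le\varepsilon$$
*for all $\sigma\in\mathcal M_D$ whose total variation on each layer is at most $1/8$.*

Heavy point masses cannot be split between layers, so they have to be divided out.

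**Definition 4.2.** A *skeleton* on $D$ is a chain ending in $D$ together with a finitely supported real measure $b$ on $D$. It is *valid* for $\mu$ if $\ell-b$ has total variation at most $1/16$ on each layer.

Given a skeleton, take $q$ from Lemma 4.1 and put
$$L_\varepsilon(Q)=b+q\big((Qe^{-b})|_D\big).$$
Let $\mu\in M_\Lambda$ and $\|H\|\le\rho:=1/(32\kappa)$. By (2), $(P+H)e^{-b}=\exp(\ell-b+h)$ with $\|h\|\le1/16$. For a valid skeleton, Lemma 4.1 therefore gives
$$\big\|L_\varepsilon(P+H)-(\ell+h(H))|_D\big\|\le\varepsilon\qquad\text{for all complex }H\text{ with }\|H\|\le\rho.\tag{6}$$

**Lemma 4.3.** *Let $0<\beta\le1/2$. From $B^C\log(1/\beta)$ observations one can construct a skeleton on $\mathbb S$ with at most $100\Lambda+2$ layers which, for every $\mu\in M_\Lambda$, is valid with probability at least $1-\beta$.*

### 4.2. Plugging in the empirical measure

Typically $\|\mathbb P_n-P\|$ stays far above $\rho$, so (6) does not apply to $H=\mathbb P_n-P$. It does, however, control the Taylor coefficients at $P$. The next lemma shows that this suffices when the degree is small compared with $n$.

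**Lemma 4.4.** *Let $F$ be an $\mathbb H$-valued polynomial, and write $F(P+H)=\sum_j\int f_j\,dH^{\otimes j}$ with symmetric $f_j$.*

*(i) If $c\in\mathbb H$ and $|F(P+H)-c|\le M$ for all complex $H$ with $\|H\|\le r$, then $\sup|f_j|\le M(e/r)^j$ for $j\ge1$.*

*(ii) For $1\le j\le n$, we have $\big\|\int f_j\,d(\mathbb P_n-P)^{\otimes j}\big\|_2\le(4ej/n)^{j/2}\sup|f_j|$.*

We can now define the estimator. Use the last $\lfloor\sqrt n\rfloor$ observations to construct a skeleton, with $\beta=n^{-4}$. Put $\varepsilon=n^{-3}$ and
$$\hat\ell_n=L_\varepsilon(\mathbb P_{n'}).$$
This signed measure estimates $\ell$ and does not depend on the functional.

Extend the functional to $\mathcal M$. For the first type, let $\Phi(\sigma)=\int g\,d\sigma$. For the second type, let
$$\Phi(\sigma)=\sum_{k\ge0}\frac{m^k}{k!}\int G(\delta_{x_1}+\dots+\delta_{x_k})\,\sigma^{\otimes k}(dx).\tag{7}$$
Let $\Phi^*$ consist of the terms of $\Phi$ of degree at most $\lceil3m(2\Lambda+1)+2\log_2n\rceil$, and put $F=\Phi^*\circ L_\varepsilon$. Then $\hat\theta_n$ is the projection of $F(\mathbb P_{n'})=\Phi^*(\hat\ell_n)$ onto the ball of radius $n$ in $\mathbb H$.

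**Proposition 4.5.** *For real-valued functionals of the first type, a randomized version of $\hat\theta_n$ satisfying (4) can be computed with $n^{c(\Lambda)}$ operations, where $c(\Lambda)$ depends only on $\Lambda$. An operation is a minimum of two paths, a comparison of two values of $\phi$, an evaluation of $g$, a random draw, or an elementary operation on real numbers.*

## 5. Posterior distributions for process-valued data

Let $\mathbb Q_\mu$ denote the law of $N$. Let $\Pi$ be a prior on the finite measures on $\mathbb S'$ that are dominated by a fixed finite measure, and let the truth $\mu_0$ be dominated by it too. This includes IDEM priors $\mu=\sum_ka_kQ_{b_k}$, obtained by smoothing a finite completely random measure with a dominated family $(Q_b)$ of laws on path space.

The following is the standard condition of [9] for the experiment in which the *atoms* are observed.

**Condition 1.** There are $c>0$, sets $\mathcal F_n$ and $\varepsilon_n\to0$ with $n\varepsilon_n^2\to\infty$ such that:

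1. $\{\mathbb Q_\mu:\mu\in\mathcal F_n\}$ is covered by $e^{n\varepsilon_n^2}$ Hellinger balls of radius $\varepsilon_n$.
2. $\Pi(\mathcal F_n^c)\le e^{-(c+4)n\varepsilon_n^2}$.
3. The set of $\mu$ for which the first two moments of $\log(d\mathbb Q_{\mu_0}/d\mathbb Q_\mu)$ under $\mathbb Q_{\mu_0}$ are at most $\varepsilon_n^2$ has prior mass at least $e^{-cn\varepsilon_n^2}$.

**Theorem 5.1.** *Under Condition 1 there is a constant $M$, depending only on $c$, such that*
$$\Pi\big(\|\mu-\mu_0\|>Me^{2\lambda_0}\varepsilon_n\mid Y_1,\dots,Y_n\big)\to0\quad\text{in probability}.$$

Comparison with the fully observed experiment was used in [11] to obtain rates for the law of compound Poisson increments. Lemma 2.1 carries such a rate back to the exponent measure.

Credible intervals for the functionals of Section 3 are available without domination.

**Proposition 5.2.** *Fix $\mu\in M_\Lambda$, a real-valued functional of order $m$ and a finite measure $\alpha$ on $\mathbb S$. Let $\tilde P$ be drawn from the Dirichlet process posterior with base measure $\alpha+n'\mathbb P_{n'}$. Then the conditional law of $\sqrt n\,(F(\tilde P)-\hat\theta_n)$ given the data converges weakly, in probability, to $\mathcal N(0,\operatorname{Var}_P\psi)$. This is also the limit law of $\sqrt n\,(\hat\theta_n-\theta(\mu))$.*

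## 6. Proofs

### Proof of Lemma 2.1

Apply (2) at $\mu_0$ with $H=P_\mu-P_{\mu_0}$. This gives a real measure $h$ with $\exp(\ell_0+h)=\exp(\ell)$.

Consider the sets $A=\{x:x_t\ge r_t\text{ for }t\in T_0\}$, with $T_0$ finite and $r_t\le u_t$. Each map $\sigma\mapsto\sigma(A)$ is a continuous unital homomorphism. Since the real exponential is injective, $(\ell_0+h)(A)=\ell(A)$. These sets form a generating $\pi$-system containing $\mathbb S$. Hence $\ell-\ell_0=h$, and the bound in (2) applies. ∎

### Proof of Lemma 4.1

We first record two facts about commutative unital Banach algebras. Let $e_p(z)=\sum_{i\le p}z^i/i!$ and $\|z\|\le R$. Then
$$\|e_p(-z)e^z-1\|\le e^R\sum_{i>p}R^i/i!\le e^{3R}2^{-p}.$$
For $p=\lceil5R+\log_2(4/\varepsilon)\rceil$ this is at most $\varepsilon/4$. Taking logarithms gives
$$e_p(-z)=\exp(-z+r)\qquad\text{with }\|r\|\le\varepsilon/2.\tag{8}$$

Next, let $s=\lceil\log_2(2/\varepsilon)\rceil$ and define
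$$\mathcal R_\varepsilon(Q,z)=z+\sum_{i=1}^s\frac{(-1)^{i-1}}{i}\big(Qe_p(-z)-1\big)^i.$$
Suppose that $Q=e^\sigma$ and $\|z-\sigma\|\le1/4$. Then $Qe_p(-z)=e^v$ with $v=\sigma-z+r$ and $\|v\|\le5/16$. Thus $\|e^v-1\|\le1/2$, the full logarithmic series sums to $v$, and its tail has norm at most $2^{-s}$. Consequently,
$$\|z\|\le R,\quad\|z-\sigma\|\le1/4\quad\Longrightarrow\quad\|\mathcal R_\varepsilon(e^\sigma,z)-\sigma\|\le\varepsilon.\tag{9}$$

Put $a_j=2^{-j-5}$ and $\tau_j=1/8+4a_j$. We prove the following claim by induction on $j$.

*For every chain with $K=2^j$ layers there is a polynomial $q_j$, of degree at most some $d_j$ depending only on $j$, such that $\|q_j(\exp_D\sigma)-\sigma\|\le a_j$ whenever $\sigma$ has total variation at most $\tau_j$ on each layer.*

For $j=0$ we have $\|\sigma\|\le1/4$, and $q_0(Q)=\mathcal R_{a_0}(Q,0)$ works by (9).

Let $j\ge1$, $Q=\exp_D\sigma$ and $D'=D_{K/2}$. Let $q'$ and $q''$ be the polynomials given by the induction hypothesis for the chains
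$$\emptyset\subset D_1\subset\dots\subset D_{K/2}\qquad\text{and}\qquad\emptyset\subset D_{K/2+1}\subset\dots\subset D_K.$$
Since restriction is a homomorphism, $z_1=q'(Q|_{D'})$ satisfies $\|z_1-\sigma|_{D'}\|\le a_{j-1}$.

Regard $z_1$ as an element of $\mathcal M_D$. By (8), with $R=K$,
$$Qe_p(-z_1)=\exp_D\sigma',\qquad\sigma'=\sigma-z_1+r,\qquad\|r\|\le a_{j-1}.$$
The measure $\sigma'$ is within $2a_{j-1}$ of $\sigma|_{D\setminus D'}$. Its total variation on each layer of the second chain is therefore at most $\tau_j+2a_{j-1}=\tau_{j-1}$. Hence $z_2=q''(Qe_p(-z_1))$ is within $a_{j-1}$ of $\sigma'$, which gives
$$\|z_1+z_2-\sigma\|\le2a_{j-1}\le1/16,\qquad\|z_1+z_2\|\le K.$$
By (9), $q_j(Q)=\mathcal R_{a_j}(Q,z_1+z_2)$ proves the claim.

All orders $p,s$ used at level $j$ are at most $C2^j$, so we may take $d_j=(C2^j)^3d_{j-1}^2$. It follows that
$$2^{-j}\log d_j\le\log d_0+3\sum_{i\ge1}2^{-i}\log(C2^i)<\infty,$$
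that is, $d_j\le C^{2^j}$.

Finally, pad a general chain with empty layers to a length $2^j<2K$, and set $q(Q)=\mathcal R_\varepsilon(Q,q_j(Q))$. This step multiplies the degree by at most $C(K+\log(1/\varepsilon))\log(1/\varepsilon)$. ∎

### Proof of Lemma 4.4

(i) By Cauchy's estimate, $F_j(H)=\int f_j\,dH^{\otimes j}$ satisfies $|F_j(H)|\le M(\|H\|/r)^j$. With independent random signs $s_i$, polarization gives
$$f_j(x_1,\dots,x_j)=\frac1{j!}\,\mathbb E\Big[s_1\cdots s_j\,F_j\Big(\sum_is_i\delta_{x_i}\Big)\Big].$$
The claim follows from $j^j/j!\le e^j$.

(ii) The second moment equals
$$n^{-2j}\sum_{i_1,\dots,i_{2j}}\mathbb E\int\langle f_j(x),f_j(y)\rangle\ \bigotimes_{k=1}^{2j}(\delta_{Y_{i_k}}-P)(dx,dy).$$
A term vanishes if some index occurs exactly once. The remaining tuples use at most $j$ distinct indices, so there are at most $\binom nj j^{2j}\le(enj)^j$ of them. Each contributes at most $4^j\sup|f_j|^2$. ∎

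### Proof of Lemma 4.3

Put $\eta=1/100$.

*Step 1: cells.* We use the Dvoretzky–Kiefer–Wolfowitz inequality [15]: an empirical distribution function based on $n_0$ observations has uniform error above $a$ with probability at most $2e^{-2n_0a^2}$. Hence, for a suitable $n_0\le B^C\log(1/\beta)$, the empirical distribution function of the $\phi(Y_i)$ has error at most $\eta e^{-\Lambda}/2$ with probability at least $1-\beta/2$. We work on this event.

Partition $[0,1]$ into $\{0\}$, the observed values and the remaining intervals. In increasing order, the preimages under $\phi$ are cells $I_1=\{u\},I_2,\dots,I_J$, with $J\le2n_0+2$. A cell containing no observation has $P$-mass at most $\eta e^{-\Lambda}$, and hence $\mu$-mass at most $\eta$.

Since $P\{u\}=e^{-\lambda}$, we also have $|\log\mathbb P_{n_0}\{u\}+\lambda|\le\eta$. Thus $D_1=\{u\}$ and $b=(\log\mathbb P_{n_0}\{u\})\,\delta_u$ form a valid skeleton.

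*Step 2: measuring the mass ahead.* Suppose we have a valid skeleton on $D=I_1\cup\dots\cup I_k$, with $k<J$ and at most $100\Lambda+2$ layers. Put
$$Z=\exp(\mu|_{D^c}),\qquad A_j=I_{k+1}\cup\dots\cup I_j\quad(j>k).$$
If a minimum of points of $D^c$ lies in $A_j$, then by (5) all these points lie in $A_j$. Therefore
$$\mu(A_j)\le Z(A_j)\le e^{\mu(A_j)}-1,\tag{10}$$
with equality on the right when $A_j$ is a singleton.

To estimate $Z(A_j)$, let $\varepsilon=\eta e^{-\Lambda}/8$ and take $p$ from (8) with $R=2\Lambda+1$. With products in $\mathcal M$, consider the real polynomial
$$U_j(Q)=\big(Q\,e_p(-L_\varepsilon(Q))\big)(A_j).$$
Its degree is at most $B^C$. By (6) and (8), for $\|H\|\le\rho$,
$$U_j(P+H)=\exp\big(\mu|_{D^c}+h(H)|_{D^c}+r'\big)(A_j),\qquad\|r'\|\le2\varepsilon.$$
Hence $|U_j(P+H)|\le B$ and $|U_j(P)-Z(A_j)|\le\eta/2$.

For a fresh batch of $n_1$ observations, Lemma 4.4 gives
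$$\|U_j(\mathbb P_{n_1})-U_j(P)\|_2\le B\sum_{i\ge1}\Big(C\kappa\sqrt{\deg U_j/n_1}\Big)^i.$$
This is at most $\eta/8$ for a suitable $n_1\le B^C$. By Chebyshev's inequality, $U_j(\mathbb P_{n_1})$ is then within $\eta$ of $Z(A_j)$ with probability at least $3/4$. Take medians over $C\log(JB/\beta)$ fresh batches. This yields numbers $\hat z_j$ with
$$|\hat z_j-Z(A_j)|\le\eta\qquad\text{for all }j>k,$$
except with conditional probability at most $\beta/(200\Lambda+4)$.

*Step 3: adding a layer.* By (10),
$$\hat z_j\le4\eta\ \Longrightarrow\ \mu(A_j)\le5\eta<1/16,\qquad\hat z_j>4\eta\ \Longrightarrow\ \mu(A_j)>\log(1+3\eta)>2\eta.$$
There are two cases.

- If $\hat z_{k+1}>4\eta$, then $I_{k+1}$ must be an observed singleton $\{x\}$. Add it as a layer, and add $\log(1+\hat z_{k+1})\,\delta_x$ to $b$. By the equality case of (10), this coefficient is within $\eta$ of $\mu\{x\}$.
- Otherwise, add the layer $A_j$ for the largest $j$ with $\hat z_j\le4\eta$, and leave $b$ unchanged.

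In both cases the skeleton remains valid. Repeat Steps 2 and 3 until $D=\mathbb S$.

Any two consecutive added layers have total $\mu$-mass above $2\eta$. Indeed, either the first is a heavy singleton, or the two together contain the set $A_{j+1}$ of the first stage. So there are at most $100\Lambda+1$ stages. A union bound gives the stated probability, and the number of observations used is at most $B^C\log(1/\beta)$.

To define the output in all cases, return $D_1=\mathbb S$ and $b=0$ if a step cannot be executed, if there are too many stages, or if $\|b\|$ ever exceeds $2\Lambda+K$. None of this happens on the good event. ∎

### Proof of Theorem 3.2

For $C_0$ large, $\lfloor\sqrt n\rfloor$ observations suffice for Lemma 4.3 with $\beta=n^{-4}$. Condition on them, and assume first that the skeleton is valid.

*Step 1: bounds near $P$.* For the second type of functional, expand (7) at $\mu-\lambda\delta_u+h$ by the multinomial theorem. The summand $-\lambda\delta_u$ produces the factor $e^{-m\lambda}$, so
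$$\Phi(\ell+h)=\sum_{k\ge0}\frac{m^k}{k!}\int\mathbb E\,G(N_m+\delta_{x_1}+\dots+\delta_{x_k})\,h^{\otimes k}(dx).$$
For both types it follows that $\Phi(\ell)=\theta(\mu)$, that the derivative of $\Phi$ at $\ell$ is $h\mapsto\int g\,dh$, and that
$$|\Phi(\ell+h+h')-\Phi(\ell+h)|\le e^{m\|h\|}\big(e^{m\|h'\|}-1\big).\tag{11}$$
The tail bound $\sum_{k>p}a^k/k!\le2^{-p}e^{2a}$ shows that $|\Phi^*(\sigma)-\Phi(\sigma)|\le n^{-2}$ for $\|\sigma\|\le2\Lambda+1$. Combine this with (2), (6), (11) and $m\le n$. For $\|H\|\le\rho$ we obtain
$$|F(P+H)-\Phi(\ell+h(H))|\le3n^{-2}e^{2m\kappa\|H\|},\tag{12}$$
$$|F(P+H)-\theta(\mu)|\le2e^{2m\kappa\|H\|}.\tag{13}$$
Moreover, Lemmas 4.1 and 4.3 give $\deg F\le B^Cm\log^3n$. Let $f_j$ be the Taylor coefficients of $F$ at $P$.

*Step 2: orders zero and one.* By (12), $|f_0-\theta(\mu)|\le3n^{-2}$. The derivative of $H\mapsto\Phi(\ell+h(H))$ at zero is
$$H\mapsto\int g\,d(P^{-1}H)=\int\psi\,dH.$$
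Apply Cauchy's estimate to the difference in (12), along $H=z\delta_x$ with $|z|\le\rho/m$. This gives $\sup|f_1-\psi|\le Cm\kappa n^{-2}$.

*Step 3: higher orders.* Use (13) and Lemma 4.4(i) with the radius $r=\rho\min(1,j/m)$, for which $2m\kappa r\le j/16$. Then
$$\sup|f_j|\le\big(C\kappa\max(1,m/j)\big)^j.\tag{14}$$
Since $m\le\sqrt n$, we have $\deg F/n\le B^Cn^{-1/2}\log^3n$. In particular $\deg F\le n'$ for $C_0$ large. By Lemma 4.4(ii), the terms of order $j\ge2$ in $F(\mathbb P_{n'})$ have total $L^2$ norm at most
$$\sum_{j=2}^{\deg F}\Big[\Big(\frac{C\kappa m}{\sqrt n}\Big)^j+\Big(C\kappa\sqrt{\frac jn}\Big)^j\Big].$$
For $C_0$ large, both bases are at most $1/2$ throughout the range of summation. The sum is then at most
$$\frac{C\kappa^2}{n}\sum_{j\ge2}(m^2+j)\,2^{2-j}\le\frac{C\kappa^2m^2}{n}.$$

*Step 4: conclusion.* Let $W=\theta(\mu)+\int\psi\,d(\mathbb P_{n'}-P)$. Then $|W|\le\Lambda+1+2m\kappa\le n$, so the projection defining $\hat\theta_n$ does not increase the distance to $W$. An invalid skeleton has probability at most $n^{-4}$, and it contributes at most $2n\cdot n^{-2}$ to $\|\hat\theta_n-W\|_2$. This proves (4).

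Finally, $\|W-\theta(\mu)\|_2\le m\kappa/\sqrt{n'}$ by (3). The risk bound follows for $C_0$ large. ∎

### Proof of Theorem 3.3

The Gaussian kernel on $\mathbb H$ is continuous and positive definite. Hence there is a continuous map $\varphi$ from $\mathbb H$ to the unit sphere of a separable Hilbert space with
$$\langle\varphi(s),\varphi(s')\rangle=\exp\big(-|s-s'|^2/(8r^2)\big).$$
Given their sum $N_m$, the $m$ copies of $N$ are obtained by assigning the atoms uniformly at random. Thus $G(N_m)=\mathbb E[\varphi(t)\mid N_m]$ does not depend on $\mu$, and $\theta(\mu)=\mathbb E\varphi(t)$ is a functional of order $m$.

By Theorem 3.2 and Chebyshev's inequality, $|\hat\theta_n-\theta(\mu)|\le1/10$ with probability at least $3/4$ when $n\ge B^Cm^2$. On this event, $\hat k(s)=\langle\hat\theta_n,\varphi(s)\rangle$ is within $1/10$ of $k(s)=\mathbb E\langle\varphi(t),\varphi(s)\rangle$, simultaneously for all $s$. The hypothesis on $t$ gives
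$$k(\vartheta(\mu))\ge\tfrac34e^{-1/8}>0.66,\qquad k(s)\le\tfrac14+\tfrac34e^{-2}<0.36\quad\text{if }|s-\vartheta(\mu)|>5r.$$
Fix a dense sequence in $\vartheta(\mathcal F)$. Let $\hat\vartheta_n$ be its first element $s$ with $\hat k(s)>1/2$, or its first element if there is none. On the event above, such an $s$ exists by continuity of $k$, and it lies within $5r$ of $\vartheta(\mu)$. ∎

### Proof of Theorem 3.4

*Upper bound.* We have $|\psi|\le e^{2\lambda}$. Since $P^{-1}=e^\lambda\sum_{k\ge0}(-\mu)^k/k!$ and $g(u)=0$, we also have $|\psi(u)|\le e^\lambda(e^\lambda-1)$. Hence
$$\operatorname{Var}_P\psi\le e^{-\lambda}e^{2\lambda}(e^\lambda-1)^2+(1-e^{-\lambda})e^{4\lambda}=V(\lambda)\le V(\Lambda).$$
By (4), $\sqrt{R_n(\Lambda)}\le\sqrt{V(\Lambda)/n'}+C\kappa^2/n$ for large $n$.

*Lower bound.* Take $T=\{1,\dots,d\}$ and $u\equiv1$, and consider measures $\mu$ on $\{0,1\}^d\setminus\{u\}$. Identify a point with the set $A$ of its zero coordinates, so that minima become unions. Let
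$$g(A)=(-1)^{|A|}-\mathbf 1\{A=\emptyset\}.$$
Consider the open set of $\mu$ with all weights positive and mass below $\Lambda$. By (2), $\mu\mapsto P_\mu$ is a local diffeomorphism from this set into the probability simplex. The functional $\int g\,d\mu$ has derivative $H\mapsto\int\psi\,dH$ with respect to $P$. The local asymptotic minimax theorem [19, Theorem 8.11], applied to the multinomial model, therefore gives
$$\liminf_{n\to\infty}nR_n(\Lambda)\ge\operatorname{Var}_{P_\mu}\psi.$$

The right side is continuous in $\mu$. The inequality thus extends to $\mu=a\sum_{i=1}^d\delta_{\{i\}}$ with $a=\Lambda/d$. For this measure,
$$P^{-1}=\prod_{i=1}^d\big(e^a\delta_\emptyset+(1-e^a)\delta_{\{i\}}\big),\qquad\psi(A)=(-1)^{|A|}(2e^a-1)^{d-|A|}-e^\Lambda\mathbf 1\{A=\emptyset\}.$$
Moreover, $\int\psi\,dP=g(\emptyset)=0$, $P\{\emptyset\}=e^{-\Lambda}$ and $\int|A|\,dP\le\Lambda$. Let $d\to\infty$. Since $(2e^a-1)^d\to e^{2\Lambda}$, bounded convergence gives
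$$\operatorname{Var}_P\psi\to e^{-\Lambda}(e^{2\Lambda}-e^\Lambda)^2+(1-e^{-\Lambda})e^{4\Lambda}=V(\Lambda).\qquad∎$$

### Proof of Proposition 4.5

A *sampler of weight $w$* for a real measure $\sigma$ produces a random pair $(W,x)$ with $|W|\le w$ and $\mathbb E[W\delta_x]=\sigma$. Samplers combine as follows.

- For a product, run two independent samplers, multiply the values $W$ and take the minimum of the points. The weights multiply.
- For a sum, choose a summand with probability proportional to its weight and rescale. The weights add.
- For a restriction, multiply $W$ by an indicator.

The empirical measure has a sampler of weight $1$. The measures $b$ and $e^{-b}=\prod_x\big(\delta_u+(e^{-b\{x\}}-1)\delta_x\big)$ have samplers whose weight and cost are bounded in terms of $\Lambda$. The same then holds for $z=q_j(\mathbb P_{n'}e^{-b})$, with $q_j$ from the proof of Lemma 4.1. Call its weight $w$.

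In the final application of $\mathcal R_\varepsilon$, the factor $e_p(-z)$ has weight at most $e^w$ for every $p$, and $p,s=O(\log n)$. Hence $\hat\ell_n$ has a sampler whose weight and cost are at most $n^c$, with $c$ depending only on $\Lambda$. Averaging $Wg(x)$ over $\lceil n^{2c+2}\rceil$ draws adds an $L^2$ error of at most $1/n$.

In Lemma 4.3 the accuracy $\varepsilon$ does not depend on $n$. Each $U_j(\mathbb P_{n_1})$ can thus be evaluated with $L^2$ error $\eta/8$ at bounded cost, which leaves the Chebyshev step intact. There are $O(\log^2n)$ such evaluations. ∎

### Proof of Theorem 5.1

Let $E_n(N)$ and $E_n(Y)$ be the prior integrals of the likelihood ratios against $\mu_0$ in the two experiments. The likelihood ratio of the minima is at least the conditional expectation of that of the atoms. Hence
$$E_n(Y)\ge\mathbb E_{\mu_0}[E_n(N)\mid Y_1,\dots,Y_n].$$
By [9, Lemma 8.1] and part 3 of Condition 1, $E_n(N)\ge e^{-(c+2)n\varepsilon_n^2}$ with probability tending to one. By Markov's inequality, the conditional probability of this event exceeds $1/2$ with probability tending to one. In that case,
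$$E_n(Y)\ge\tfrac12e^{-(c+2)n\varepsilon_n^2}.$$

Taking minima does not increase Hellinger distances, so the covering bound also holds for $\{P_\mu:\mu\in\mathcal F_n\}$. By [9, Theorem 7.1], there are $M'=M'(c)$ and tests with the following properties. Their level tends to zero, and their type II error is at most $e^{-(c+4)n\varepsilon_n^2}$ at every $\mu\in\mathcal F_n$ with $P_\mu$ at Hellinger distance above $M'\varepsilon_n$ from $P_{\mu_0}$.

By Fubini's theorem, on the acceptance region the posterior numerator of these $\mu$ and of $\mathcal F_n^c$ has expectation at most $2e^{-(c+4)n\varepsilon_n^2}$. The posterior therefore concentrates on $\|P_\mu-P_{\mu_0}\|\le2M'\varepsilon_n$, and Lemma 2.1 completes the proof. ∎

### Proof of Proposition 5.2

Condition on a valid skeleton. Let $\xi_1,\dots,\xi_{n'}$ be standard exponential, and let $\xi_0Q$ be a gamma random measure with parameter $\alpha$ and total mass $\xi_0$, all independent. With $\Sigma=\sum_{i\ge0}\xi_i$, we can write
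$$\tilde P-P=\frac{n'}{\Sigma}H,\qquad H=\frac1{n'}\Big(\xi_0(Q-P)+\sum_{i=1}^{n'}\xi_i(\delta_{Y_i}-P)\Big).$$

Repeat the count in Lemma 4.4(ii), now allowing the index $0$ to occur once. At most $\binom{n'}j(j+1)^{2j}$ tuples contribute, and each product of $2j$ weights has expectation at most $(2j+\|\alpha\|)^{2j}$. Thus
$$\Big\|\int f_j\,dH^{\otimes j}\Big\|_2\le(c_\alpha j^3/n)^{j/2}\sup|f_j|.$$
Here $\deg F=O(\log^3n)$, and $\Sigma\ge n'/2$ with probability tending to one. By (14), the terms of order $j\ge2$ in $F(\tilde P)$ sum to $O_P(1/n)$. Together with Step 2 in the proof of Theorem 3.2 and with (4), this gives
$$F(\tilde P)-\hat\theta_n=\frac1\Sigma\sum_{i=1}^{n'}(\xi_i-1)\Big(\psi(Y_i)-\int\psi\,d\mathbb P_{n'}\Big)+O_P(1/n).$$
Since $\psi$ is bounded, Lindeberg's theorem applies conditionally on the data. The last assertion follows from (4). ∎

## 7. Discussion and outlook

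The exponent measure of a min-id process can be learned at the parametric rate without resolving hitting scenarios. The bounds depend on the problem only through the probability of surviving the horizon. This number controls the sample size, the minimax constant and the loss in posterior contraction.

The proofs of Theorems 3.2 and 3.3 use only a measurable commutative monoid with an injective Borel map $\phi$ satisfying (5). The one change concerns a heavy singleton $x$ that is not idempotent, for which the equality case of (10) reads $Z\{x\}=\mu\{x\}$. Finite measures $\xi$ on a Polish space form such a monoid under addition: build $\phi$ from the indicators of $\xi(A)>r$, with $A$ in a countable generating algebra and $r>0$ rational. Both theorems therefore also hold for compound Poisson random measures and finite Poisson cluster processes. Some ordering assumption is needed, since on $\mathbb Z/4\mathbb Z$ the intensities $\pi\delta_1$ and $\pi\delta_3$ generate the same law.

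Several questions remain open. The constant $C_0$ has not been optimized and the exponent of the running time depends on $\Lambda$, so the estimator is not proposed as a practical algorithm for large $\Lambda$. Theorem 3.3 does not cover sup-norm losses, and random censoring is not treated. Finally, Proposition 5.2 concerns a Dirichlet posterior. Whether an IDEM posterior can satisfy a Bernstein–von Mises theorem in the same generality is not settled here.
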